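# The Conjugate of the Proximal Average: A Proof from the Definitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Goebel, Lucet, and Wang proved that, for finitely many proper lower semicontinuous convex functions on a real Hilbert space, the Fenchel conjugate of the proximal average is the proximal average of the conjugates, with reciprocal parameter. We give a short proof that quotes no theorem of convex analysis. It consists of completing a square and showing that one sequence is Cauchy. The proof does not use lower semicontinuity, and it shows that the infimum defining the average of the conjugates is attained.

**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 46C05, 49N15, 52A41.

**Keywords:** Convex function, Fenchel conjugate, Hilbert space, Moreau envelope, proximal average, proximal mapping.

## 1 Overview

Let $f_1,\ldots,f_n$ be proper lower semicontinuous convex functions on a real Hilbert space, let $\lambda_1,\ldots,\lambda_n$ be nonnegative weights with sum 1, and let $\mu>0$. To evaluate the *proximal average* $p_\mu(\boldsymbol f,\boldsymbol\lambda)$ at $x$, one writes $x$ as a weighted mean of points $x_i$ and minimizes the mean of the values $f_i(x_i)$ plus $1/(2\mu)$ times the variance of the points. The central result about this operation, due to Bauschke, Goebel, Lucet, and Wang [2, Theorem 5.1], is

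$$\big(p_\mu(\boldsymbol f,\boldsymbol\lambda)\big)^*=p_{\mu^{-1}}(\boldsymbol f^*,\boldsymbol\lambda). \tag{1}$$

How much convex analysis does (1) require? The proof in [2] combines the formula for the conjugate of a sum, a formula for the conjugate of a difference [7], Moreau's decomposition [10], and the biconjugation theorem. The other treatments known to us [1, 4, 5, 6] also build on the duality theory of convex functions.

*Our purpose is to prove (1) directly from the definitions.* Evaluated at a point, the left side is the supremum of a concave function $\varphi$. After a square is completed, the right side becomes

$$\inf_v\,\sup_x\Big(\varphi(x)+\tfrac{\mu}{2}\|Ax-v\|^2\Big),$$

where $A$ is a linear map that records deviations from the mean. One inequality is now evident. For the other, we take $v$ to be the limit of $Ax$ along a maximizing sequence for $\varphi$. This limit exists by the argument that produces nearest points in convex sets.

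Section 2 fixes the notation, Section 3 contains the only lemma, and Section 4 recalls the definition and discusses earlier work. Formula (1) is proved in Section 5. In Section 6 we recover the lower semicontinuity, exactness, Moreau envelope, and proximal mapping of the proximal average of proper lower semicontinuous convex functions.

## 2 Standing Assumptions and Notation

We fix a real Hilbert space $X$, an integer $n\ge1$, and real numbers

$$\mu>0,\qquad \lambda_1,\ldots,\lambda_n>0\quad\text{with}\quad\lambda_1+\cdots+\lambda_n=1. \tag{2}$$

Zero weights are permitted in [2], but the definition [2, (16)] discards the corresponding indices on both sides of (1). Thus (2) entails no loss of generality. We suppose that

$$f_1,\ldots,f_n\colon X\to\left]-\infty,+\infty\right]\ \text{ are convex and proper.} \tag{3}$$

In particular, each set $\operatorname{dom}f_i=\{x\mid f_i(x)<+\infty\}$ is nonempty and convex. The class of proper convex functions on $X$ that are also lower semicontinuous is $\Gamma(X)$. The conjugate of $f\colon X\to[-\infty,+\infty]$ is given by $f^*(u)=\sup_{x\in X}(\langle x,u\rangle-f(x))$. We write $\boldsymbol f=(f_i)_i$, $\boldsymbol f^*=(f_i^*)_i$, and $\boldsymbol\lambda=(\lambda_i)_i$.

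We make $X^n$ a Hilbert space by setting $\langle\boldsymbol x,\boldsymbol y\rangle=\sum_i\lambda_i\langle x_i,y_i\rangle$, and we put

$$\bar{\boldsymbol x}=\sum_i\lambda_ix_i,\qquad V=\{\boldsymbol v\in X^n\mid\bar{\boldsymbol v}=0\}. \tag{4}$$

The subspace $V$ is closed, so it is a Hilbert space as well. On each Hilbert space, $\mathfrak q$ stands for $\frac12\|\cdot\|^2$.

## 3 An Auxiliary Result

**Lemma 3.1** *Let $A$ be a linear map from a real vector space $E$ to a real Hilbert space $H$, and let $C\subseteq E$ be nonempty and convex. Let $\varphi\colon C\to\mathbb R$ be such that $\varphi+\mu\,\mathfrak q\circ A$ is concave on $C$. Then*

$$\min_{v\in H}\ \sup_{x\in C}\big(\varphi(x)+\mu\,\mathfrak q(Ax-v)\big)=\sup_{x\in C}\varphi(x). \tag{5}$$

*Proof.* Set $s=\sup_C\varphi$. For every $v$, the supremum on the left is at least $s$. We may therefore assume that $s$ is finite, and we must find $v$ for which that supremum is at most $s$.

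Let $x,y\in C$ and $0<t<1$. The concavity assumption and the identity $\mathfrak q(ta+(1-t)b)=t\,\mathfrak q(a)+(1-t)\,\mathfrak q(b)-t(1-t)\,\mathfrak q(a-b)$ give

$$s\ge\varphi\big(tx+(1-t)y\big)\ge t\varphi(x)+(1-t)\varphi(y)+t(1-t)\,\mu\,\mathfrak q(Ax-Ay). \tag{6}$$

Choose $y_k\in C$ with $\varphi(y_k)\to s$. Taking $t=\frac12$ in (6) yields $\mu\,\mathfrak q(Ay_k-Ay_l)\le4s-2\varphi(y_k)-2\varphi(y_l)$. Hence $(Ay_k)$ is a Cauchy sequence, and we let $v$ be its limit.

Now put $y=y_k$ in (6), let $k\to\infty$, subtract $(1-t)s$, and divide by $t$. We obtain

$$s\ge\varphi(x)+(1-t)\,\mu\,\mathfrak q(Ax-v).$$

Letting $t\to0^+$ finishes the proof. ■

**Remark 3.2 (origin of the argument)** As a statement, Lemma 3.1 is a special case of Fenchel–Rockafellar duality (see [1, Chapter 15]). Its proof is adapted from the classical proof of the projection theorem; compare Riesz [12]. Indeed, if $E=H$, $A$ is the identity, $\varphi=-\mu\,\mathfrak q$, and $C$ is closed, then $v$ is the point of $C$ nearest to the origin. Reading a dual variable off the residual of a quadratic penalty is also a familiar idea. For instance, Korman, McCann, and Seis [8] use penalization to prove a linear programming duality theorem.

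## 4 Definition and Reformulation

The following is [2, Definition 4.1], with each variable rescaled by its weight. We state it for arbitrary functions with values in $\left]-\infty,+\infty\right]$, so that it applies to both $\boldsymbol f$ and $\boldsymbol f^*$.

**Definition 4.1 (proximal average)** *For $g_1,\ldots,g_n\colon X\to\left]-\infty,+\infty\right]$ and $x\in X$, set*

$$p_\mu(\boldsymbol g,\boldsymbol\lambda)(x)=-\mu^{-1}\mathfrak q(x)+\inf_{\bar{\boldsymbol x}=x}\ \sum_i\lambda_i\big(g_i(x_i)+\mu^{-1}\mathfrak q(x_i)\big). \tag{7}$$

If $\bar{\boldsymbol x}=x$, then expanding the squares gives $\sum_i\lambda_i\mathfrak q(x_i-x)=\sum_i\lambda_i\mathfrak q(x_i)-\mathfrak q(x)$. Thus, with $v_i=x_i-x$,

$$p_\mu(\boldsymbol g,\boldsymbol\lambda)(x)=\inf_{\bar{\boldsymbol x}=x}\ \sum_i\lambda_i\big(g_i(x_i)+\mu^{-1}\mathfrak q(x_i-x)\big)=\inf_{\boldsymbol v\in V}\Big(\sum_i\lambda_ig_i(x+v_i)+\mu^{-1}\mathfrak q(\boldsymbol v)\Big). \tag{8}$$

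**Remark 4.2 (earlier work)** For $n=2$ and $\mu=1$, the proximal average and formula (1) go back to Bauschke, Matoušková, and Reich [3, Theorem 6.1]. A textbook account for two equally weighted functions is in [1, Section 14.2].

Formula (8) is a rewriting of [2, (20)]. Viewing the quadratic term as a penalty on the spread of the points leads to the kernel average of Bauschke and Wang [4], which Moffat [9] extended to $n$ functions. The product space technique is associated with Pierra [11]. Combettes [5, Remark 5.11] uses it to treat the proximal average as a proximal composition. Combettes and Cornejo [6, Propositions 3.2 and 3.7] analyze such compositions, for every value of the parameter, by means of biconjugation and the rule for conjugating a composition with a linear operator.

The shortest earlier route to (1) that we know is the one in the spirit of [4]. One conjugates the separable term and the penalty in (8) separately on $X^n$, and then invokes the theorem on the conjugate of a sum. That theorem carries the difficulty, and it is usually proved by separating convex sets. The argument below needs neither that theorem nor the conjugate of the penalty. All of its analysis is in Lemma 3.1, whose proof is about as long as that of the projection theorem.

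## 5 Fenchel Conjugate

The next result contains [2, Theorem 5.1], which is the case where every $f_i$ belongs to $\Gamma(X)$.

**Theorem 5.1 (Fenchel conjugate)** *Under assumptions (2) and (3),*

$$\big(p_\mu(\boldsymbol f,\boldsymbol\lambda)\big)^*=p_{\mu^{-1}}(\boldsymbol f^*,\boldsymbol\lambda),$$

*and the infimum defining the right side is attained at every point of $X$.*

*Proof.* Fix $u\in X$ and set $C=\operatorname{dom}f_1\times\cdots\times\operatorname{dom}f_n$. Define $A\colon X^n\to V$ and $\varphi\colon C\to\mathbb R$ by

$$A\boldsymbol x=\mu^{-1}(\bar{\boldsymbol x}-x_i)_i,\qquad\varphi(\boldsymbol x)=\sum_i\lambda_i\big(\langle x_i,u\rangle-f_i(x_i)\big)-\mu\,\mathfrak q(A\boldsymbol x).$$

Then $A$ is linear and $\varphi+\mu\,\mathfrak q\circ A$ is concave. Since $\mu\,\mathfrak q(A\boldsymbol x)=\mu^{-1}\sum_i\lambda_i\mathfrak q(x_i-\bar{\boldsymbol x})$, the first formula in (8) gives

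$$\big(p_\mu(\boldsymbol f,\boldsymbol\lambda)\big)^*(u)=\sup_{\boldsymbol x\in C}\varphi(\boldsymbol x). \tag{9}$$

Let $\boldsymbol v\in V$. Because $\bar{\boldsymbol v}=0$, we have $\sum_i\lambda_i\langle x_i,v_i\rangle=-\mu\langle A\boldsymbol x,\boldsymbol v\rangle$. Writing out each $f_i^*$ and completing the square, we get

$$\begin{aligned}\sum_i\lambda_if_i^*(u+v_i)+\mu\,\mathfrak q(\boldsymbol v)&=\sup_{\boldsymbol x\in C}\Big(\sum_i\lambda_i\big(\langle x_i,u\rangle-f_i(x_i)\big)-\mu\langle A\boldsymbol x,\boldsymbol v\rangle+\mu\,\mathfrak q(\boldsymbol v)\Big)\\&=\sup_{\boldsymbol x\in C}\big(\varphi(\boldsymbol x)+\mu\,\mathfrak q(A\boldsymbol x-\boldsymbol v)\big).\end{aligned} \tag{10}$$

Take the infimum over $\boldsymbol v\in V$. On the left we obtain $p_{\mu^{-1}}(\boldsymbol f^*,\boldsymbol\lambda)(u)$, by the second formula in (8). On the right, by Lemma 3.1 with $H=V$, the infimum is attained and equals (9). ■

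**Remark 5.2 (only the deviations need converge)** The supremum in (9) may fail to be attained. If $X=\mathbb R$, each $f_i=\exp$, and $u=0$, then $\varphi<0=\sup\varphi$, and every maximizing sequence $(\boldsymbol y_k)$ is unbounded. The proof takes the limit of $(A\boldsymbol y_k)$ only, and it never evaluates $f_i$ at a limit point. This is why it needs no compactness, coercivity, or lower semicontinuity.

Completeness of $X$, on the other hand, cannot be avoided.

**Example 5.3 (completeness is necessary)** In this example only, let $X$ be any incomplete real inner product space, and take $a\notin X$ in its completion. Let $n=2$, $\lambda_1=\lambda_2=\frac12$, $\mu=1$, and $f_1=-f_2=\langle\cdot,a\rangle$. Both functions are linear and continuous on $X$. By (8) and the density of $X$ in its completion,

$$(\forall x\in X)\quad p_1(\boldsymbol f,\boldsymbol\lambda)(x)=\inf_{d\in X}\big(\langle d,a\rangle+\mathfrak q(d)\big)=-\mathfrak q(a).$$

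So the left side of (1) is finite at $0$. But $\pm a\notin X$, so $f_1^*$ and $f_2^*$ are identically $+\infty$ on $X$, and hence so is the right side of (1).

## 6 Exactness, Moreau Envelope and Proximal Mapping

We close by recovering several companion results from [2]. Here we do use two classical facts, neither of which was needed above.

**Fact 6.1** *Let $f\in\Gamma(X)$.*

(i) *$f^*\in\Gamma(X)$ and $f^{**}=f$.*

(ii) *For each $z\in X$, the function $f+\mu^{-1}\mathfrak q(\cdot-z)$ has exactly one minimizer.*

*Proof.* See [1, Corollary 13.38] for (i) and [10] for (ii). ■

The minimizer in (ii) is denoted by $(P_\mu f)(z)$ and the minimum value by $(e_\mu f)(z)$. These define the *proximal mapping* and the *Moreau envelope* of $f$.

**Corollary 6.2 (lower semicontinuity and exactness)** (See [2, Corollary 5.2 and Theorem 4.10].) *Suppose that every $f_i$ belongs to $\Gamma(X)$. Then $p_\mu(\boldsymbol f,\boldsymbol\lambda)\in\Gamma(X)$, and the infimum defining it is attained at every point.*

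*Proof.* By Fact 6.1(i), Theorem 5.1 applies to $\boldsymbol f^*$ and $\mu^{-1}$. It gives the attainment and the identity $p_\mu(\boldsymbol f,\boldsymbol\lambda)=(p_{\mu^{-1}}(\boldsymbol f^*,\boldsymbol\lambda))^*$. Being a conjugate, $p_\mu(\boldsymbol f,\boldsymbol\lambda)$ is convex and lower semicontinuous. By (7), neither of the two averages is identically $+\infty$. The identity then shows that $p_\mu(\boldsymbol f,\boldsymbol\lambda)$ never equals $-\infty$, so it is proper. ■

The computation in the next proof is essentially [2, (44)]. Keeping track of the minimizer also gives the proximal mapping, without differentiation.

**Corollary 6.3 (Moreau envelope and proximal mapping)** (See [2, Theorems 6.2(i) and 6.7].) *Suppose that every $f_i$ belongs to $\Gamma(X)$. Then*

$$e_\mu\,p_\mu(\boldsymbol f,\boldsymbol\lambda)=\sum_i\lambda_i\,e_\mu f_i\qquad\text{and}\qquad P_\mu\,p_\mu(\boldsymbol f,\boldsymbol\lambda)=\sum_i\lambda_i\,P_\mu f_i.$$

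*Proof.* The left sides are well defined by Corollary 6.2. Fix $z\in X$. If $\bar{\boldsymbol x}=x$, then $\sum_i\lambda_i\mathfrak q(x_i-x)+\mathfrak q(x-z)=\sum_i\lambda_i\mathfrak q(x_i-z)$. Hence (8) gives, for every $x\in X$,

$$p_\mu(\boldsymbol f,\boldsymbol\lambda)(x)+\mu^{-1}\mathfrak q(x-z)=\inf_{\bar{\boldsymbol x}=x}\ \sum_i\lambda_i\big(f_i(x_i)+\mu^{-1}\mathfrak q(x_i-z)\big)\ge\sum_i\lambda_i(e_\mu f_i)(z).$$

The choice $x_i=(P_\mu f_i)(z)$ shows that equality holds at $x=\sum_i\lambda_i(P_\mu f_i)(z)$. This identifies both the minimum value and the minimizer of the left side. ■
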